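# U-PROCESSES: THE GLIVENKO–CANTELLI PROBLEM

Claude

*Autonomous unpublished manuscript*

> *U*-processes of arbitrary order are studied under a fixed distribution, for suitably measurable classes of kernels with an integrable envelope. Failure of the uniform strong law is shown to be equivalent to a shattering property. The almost-sure limit of the supremum is identified whether or not the law holds. At all but countably many radii, the random entropy is either bounded or almost surely asymptotic to a constant times an integer power of the sample size. The proofs use exchangeable arrays.

*AMS subject classifications.* Primary 60F15; secondary 60G09, 62G20.

*Key words and phrases.* *U*-statistics, uniform strong law, shattering, random covering numbers, exchangeable arrays.

**1. Introduction.** Two classical theorems describe how a uniform law of large numbers can fail under a fixed distribution. Vapnik and Chervonenkis (1981) showed that the random entropy of a bounded class, divided by the sample size, has a limit, and that the law fails exactly when the limit is positive at some radius. [For classes of sets see also Steele (1978).] Talagrand (1987, 1996) showed that it fails exactly when almost every finite sample from some set of positive probability is shattered between two fixed levels. This paper proves counterparts of both theorems for *U*-statistics of every order.

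Let $\xi_1,\xi_2,\dots$ be independent, with distribution $P$ on $\mathscr X$. Let $\mathscr F$ be a nonempty class of symmetric kernels on $\mathscr X^m$, with a finite symmetric envelope $F$ for which $P^mF<\infty$. Write $[n]=\{1,\dots,n\}$. The letter $e$ will always denote a set of $m$ indices, and $\xi_e$ the corresponding observations. The *U*-process is

$$U_nf=\binom nm^{-1}\sum_{e\subseteq[n]}f(\xi_e),\qquad f\in\mathscr F .$$

The uniform strong law asserts that $\sup_{\mathscr F}|U_nf-P^mf|\to0$ almost surely.

For a family $y=(y_e)$, let $|y|_n$ be the average of $|y_e|$ over $e\subseteq[n]$. The *trace* $K_n$ is the closure of $\{(f(\xi_e))_{e\subseteq[n]}:f\in\mathscr F\}$. Let $N_n(\varepsilon)$ be the smallest number of closed $|\cdot|_n$-balls of radius $\varepsilon$, with arbitrary centers, that cover $K_n$.

Nolan and Pollard (1987, Theorem 7) derived the uniform strong law for $m=2$ from three covering conditions. The first is essentially $\log N_n(\varepsilon)=o_p(n)$. Arcones and Giné (1993) proved that this condition alone suffices, for every $m$. They also found necessary and sufficient conditions in terms of randomized sums and of random entropy for a weaker pseudometric. Those conditions are themselves limit statements, and do not describe the structure responsible for a failure. Combinatorial descriptions are known for the distribution-free problem, through the Vapnik–Chervonenkis dimension of one-variable sections [Livni and Mansour (2019), Coregliano and Malliaris (2024), Holzman, Moran and Shlimovich (2026)]. Under a fixed $P$, finiteness of that dimension is far from necessary.

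We obtain three main results. The first (Theorem 8) identifies the limit. Let $\overline{\mathscr F}$ consist of the symmetric Borel kernels $g$ for which $(g(\xi_e))_{e\subseteq[n]}\in K_n$ almost surely, for every $n$. Then

$$\sup_{\mathscr F}U_nf\to\sup_{\overline{\mathscr F}}P^mg\quad\text{almost surely.}$$

Thus whatever is gained by fitting $f$ to the sample can be gained, as nearly as we please, by a kernel chosen in advance.

The second (Theorem 9) is the shattering criterion. Allow each observation to carry a color, 0 or 1. The uniform strong law fails if and only if there is one kernel $g$ of $m$ colored points with two properties. On almost every sample of every size $n$, the class can imitate $g$ under all $2^n$ colorings. And the mean of $g$ changes when all the colors are switched from 0 to 1. For $m=1$ this is Talagrand's criterion.

The third (Theorems 10 and 14) gives the growth of the entropy. There are thresholds $\varepsilon_1\ge\dots\ge\varepsilon_m\ge\varepsilon_{m+1}=0$ such that $N_n(\varepsilon)$ is almost surely bounded for $\varepsilon>\varepsilon_1$, while

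$$n^{-k}\log N_n(\varepsilon)\to h_k(\varepsilon)\in(0,\infty)\quad\text{almost surely}$$

for all but countably many $\varepsilon$ in $(\varepsilon_{k+1},\varepsilon_k)$. Growth like $\log n$, $n\log n$ or $n^{3/2}$ is therefore impossible, except perhaps at exceptional radii. The threshold $\varepsilon_k$ is positive exactly when the class shatters colorings of the $k$-element subsets of the sample in a nontrivial way. As a consequence we find the exact meaning of the entropy condition of Nolan and Pollard (Theorem 12).

Our method replaces a sample-dependent choice of $f$ by a limiting exchangeable array. The representation of such arrays is due to Aldous (1981) and Hoover (1979). Because we need a feature of its proof, we include the argument, following Kallenberg (2005, Chapter 7) and Austin (2008). We then remove the auxiliary randomness while preserving infinitely many almost-sure constraints. This step has precursors in the purification theorem of Dvoretzky, Wald and Wolfowitz (1951) and in the constructions of Petrov and Vershik (2010) and Ackerman, Freer and Patel (2016).

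Our covers predict an array from its values near a few reference points, a device used by Austin and Tao (2010). The closest relative of Theorem 10 is the theorem of Chernikov and Towsner (2020), which approximates a relation by relations of lower arity when a higher-arity Vapnik–Chervonenkis dimension is finite. Here no dimension is assumed finite, the distribution is fixed, and each radius is treated separately.

Section 2 develops the tools. Section 3 treats the strong law, Section 4 the order of growth of the entropy, and Section 5 its convergence. We obtain no rate in the strong law, no closed form for $h_k$, and no limit at the exceptional radii. Integrability of the envelope is assumed throughout.

We take $\mathscr X=[0,1]$ with Lebesgue measure, to which every atomless distribution on a Polish space is isomorphic. If $P$ has atoms, attach an independent uniform variable to each observation. This changes neither $U_n$ nor $N_n$, but the kernels $g$ then live on the enlarged space. We assume that $\mathscr F$ has a jointly Borel parametrization by an analytic set, as every countable class does [compare Pollard (1984), Appendix C]. Then $K_n$ is a measurable random compact set, with a dense sequence of measurable selections, and the suprema and covering numbers below are measurable. The symbol $\mathbb P$ denotes both probability and expectation.

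**2. Exchangeable arrays.** An *array* consists of random elements of Polish spaces, of finitely many types. Each type is indexed by the sets of one fixed size, between $0$ and $m$, from a countably infinite index set. The array is *exchangeable* if one-to-one relabeling of the indices preserves its distribution.

DEFINITION 1. A *shadow* of $\mathscr F$ is an exchangeable array $(\xi,Y)$, indexed by $\mathbb N=\{1,2,\dots\}$, in which the $\xi_i$ are independent with distribution $P$, and $(Y_e)_{e\subseteq[n]}\in K_n$ almost surely for every $n\ge m$.

*Compactness.* A *test* is a measurable function $\Lambda(x,y)$ of $r\ge m$ points $x_1,\dots,x_r$ and a family $y=(y_e)_{e\subseteq[r]}$. It must be bounded at $y=0$ and Lipschitz in $y$, uniformly in $x$. Write $\Lambda_n(f)$ for its average over all ordered $r$-tuples of distinct observations among the first $n$, with $y$ given by the values of $f$ on the tuple. The test $y_{[m]}$ gives $\Lambda_n(f)=U_nf$.

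LEMMA 2. *The distributions of shadows form a convex, weakly compact set, on which $\mathbb P\Lambda(\xi,Y)$ is continuous for every test. Moreover,*

$$\sup_{\mathscr F}\Lambda_n(f)\to\max_{\text{shadows}}\mathbb P\Lambda(\xi,Y)\quad\textit{almost surely and in mean.}$$

PROOF. Any sequence $(\xi,Y^j)$ with $|Y^j_e|\le F(\xi_e)$ is tight. Suppose it converges weakly. The distribution of $\xi$ is fixed, and continuous functions are dense in $\mathscr L^1(P^r)$. Hence $\mathbb Pb(\xi)\psi(Y^j)$ converges to the corresponding limiting expectation, for bounded measurable $b$ and bounded continuous $\psi$ of finitely many coordinates.

Truncating $y$ at $\pm M$ changes the expectation of a test by at most a constant times $P^m(F-M)^+$, both along the sequence and in the limit. A partition of unity in $y$ approximates the truncated test uniformly by finite sums of products $b\psi$. Thus expectations of tests converge. The test $\min(1,\operatorname{dist}(y,K_n))$ shows that membership in $K_n$ survives the limit. The first assertion follows.

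Put $Z_n=\sup_{\mathscr F}\Lambda_n(f)$. It is symmetric in the observations and dominated by a multiple of $1+U_nF$. Also $Z_{n+1}$ is at most the average of the $n+1$ versions of $Z_n$ obtained by omitting one observation. So $\{Z_n\}$ is a uniformly integrable reversed submartingale. Its limit is a constant $z$, by the Hewitt–Savage law. Exchangeability gives $\mathbb P\Lambda(\xi,Y)\le\mathbb PZ_n$ for every shadow.

Conversely, select $Y^n$ measurably from $K_n$ so that its average test value exceeds $Z_n-1/n$. Relabel $(\xi,Y^n)$ by an independent uniform permutation of $[n]$, and set the undefined entries to zero. Any subsequential limit is a shadow with $\mathbb P\Lambda=z$. □

*Representation.* It is convenient to index an exchangeable array by all the integers. Call $B=\{0,-1,-2,\dots\}$ the *base*.

LEMMA 3. *Fix a finite $S\subseteq\mathbb N$. Let $\mathscr C$ be a collection of variables from an exchangeable array, membership of which depends only on the type of a variable and the intersection of its index set with $S$. Let $\mathscr C'$ consist of the members indexed within $B\cup S$. If $Z$ is a bounded function of the variables indexed within $B\cup S$, then $\mathbb P(Z\mid\mathscr C)=\mathbb P(Z\mid\mathscr C')$.*

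PROOF. By approximation, assume that $Z$ involves only indices in $R\cup S$, for a finite $R\subseteq B$. There is a bijection from $B\cup S$ onto the integers that fixes each point of $R\cup S$. It fixes $Z$ and carries $\mathscr C'$ onto $\mathscr C$. The two conditional expectations therefore have equal $\mathscr L^2$ norms. They are projections onto nested subspaces, so they coincide. □

For $S\subseteq\mathbb N$ with $|S|\le m$, define the *block* $W_S$ to consist of all variables whose index set meets $\mathbb N$ exactly in $S$. Write $W_{<S}=(W_T:T\subsetneq S)$. For nonempty $S$, Lemma 3 gives

$$W_S\text{ is conditionally independent of }(W_T:T\not\supseteq S)\text{ given }W_{<S}.\tag{4}$$

The blocks can therefore be generated in order of increasing $|S|$, each from the blocks below it.

For a shadow and $1\le k\le m+1$, define the prediction error

$$d_k(Y)=\inf_H\mathbb P|Y_{[m]}-H|,$$

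where $H$ ranges over measurable functions of $\xi$ and of those $Y_e$ with $|e\cap[m]|<k$. In what follows the $u_S$, for $1\le|S|\le m$, are independent uniform variables, and $\mathbf u_e=(u_S:S\subseteq e)$. A function of variables indexed within $e$ is *symmetric* if relabeling $e$ does not change it.

LEMMA 5. *Every shadow has a realization $Y_e=\varphi(\alpha,\xi_e,\mathbf u_e)$, with $\alpha,\xi,u$ independent and $\varphi$ symmetric and Borel, such that*

$$d_k(Y)\le\mathbb P\min_a\mathbb P\bigl(|Y_e-a|\bigm|\alpha,\ \xi_e,\ (u_S:S\subseteq e,\ |S|<k)\bigr),\qquad1\le k\le m .$$

PROOF. By (4), the $W_{\{i\}}$ are independent and identically distributed given $W_\varnothing$. The strong law identifies the conditional distribution of $\xi_i$ as $P$. So $(\xi_i)_{i\in\mathbb N}$ is independent of $W_\varnothing$.

Generate the blocks afresh, starting from $\alpha=W_\varnothing$. Split $u_{\{i\}}$ into two independent uniform variables. Use the first, $v_i$, to order the indices. Use the second to draw $W_{\{i\}}$ from its conditional distribution given $\alpha$ and $\xi_i$. For a larger $S$, list its elements in increasing order of $v$, and use $u_S$ to draw $W_S$ given $W_{<S}$, by a Borel rule depending only on $|S|$.

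By (4) and exchangeability, $W$ has the correct distribution for each ordering. In particular, it is independent of $v$. Reading $Y_e$ from $W_e$ defines $\varphi$; put $\varphi=0$ when there are ties in $v$.

The conditional distribution in the asserted inequality is a function of $\xi_e$ and the $W_T$ with $T\subseteq e$ and $|T|<k$. For $k=1$ this is immediate. For $k\ge2$, the remaining steps of the construction use only these blocks, fresh uniform variables and $v$, and $v$ is independent of $W$. A conditional median is thus a function of the same variables. In the original array it is an admissible predictor $H$. □

*Removal of randomness.* We would like to replace each $u_S$ by a function of the observations indexed by $S$. Direct substitution is meaningless, because the graph of such a function is a null set. We will substitute one binary digit at a time.

DEFINITION 6. Let $1\le k\le m$. A *$k$-colored kernel* is a symmetric Borel function $g(x;c)$ of $m$ points and of a coloring $c$ of their $k$-element subsets by 0 and 1. Write $g_0$ and $g_1$ for the ordinary kernels given by the two constant colorings. The class $\mathscr F$ *shatters* $g$ if, for every $n\ge m$, almost surely

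$$(g(\xi_e;c))_{e\subseteq[n]}\in K_n\quad\text{for every coloring $c$ of the $k$-element subsets of $[n]$.}$$

LEMMA 7. *Let $\varphi(x,\mathbf u;c)$ be symmetric and Borel. Suppose $(\varphi(\xi_e,\mathbf u_e;c))_{e\subseteq[n]}\in K_n$ almost surely, for every $n$ and every coloring of the $k$-element subsets of $[n]$. Let $\varphi_0,\varphi_1$ be the arrays given by the constant colorings. For each test $\Lambda(x,y_0,y_1)$ of two families, and each $\eta>0$, there is a shattered $k$-colored kernel $g$ with*

$$\mathbb P\Lambda(\xi,g_0,g_1)\ge\mathbb P\Lambda(\xi,\varphi_0,\varphi_1)-\eta .$$

PROOF. We may assume $|\varphi|\le F$ everywhere. Let $\|\cdot\|$ denote the maximum absolute value over the colorings of one $m$-set. Let $L>0$ be a Lipschitz constant for $\Lambda$ relative to the average of this norm over $e$.

Arrange the binary digits of $u$ into a sequence of *layers*. Each layer consists of the digits in one fixed position of all the $u_S$ with $|S|$ of one fixed size. Obtain $\varphi^j$ by integrating out every layer after the $j$th. It is symmetric, bounded by $F$, and converges to $\varphi$ in mean. For an increasing sequence $j(n)$, $n\ge m$, define

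$$T_n=\|\varphi^{j(n+1)}-\varphi^{j(n)}\|(\xi_{[m]},\mathbf u_{[m]})+\sum_{r=m}^n\max_c\operatorname{dist}\bigl((\varphi^{j(n)}(\xi_e,\mathbf u_e;c))_{e\subseteq[r]},K_r\bigr).$$

Let $j(n)$ increase so fast that $\mathbb P\|\varphi^{j(n)}-\varphi\|\le\eta2^{-n2^n}/(n+2)$. Then $\mathbb PT_n\le\eta2^{-n2^n}$. The variable

$$\Psi=L\sum_{n\ge m}T_n-\Lambda(\xi,\varphi^{j(m)}_0,\varphi^{j(m)}_1)$$

has expectation at most $2L\eta-\mathbb P\Lambda(\xi,\varphi_0,\varphi_1)$.

We now replace the digits of layer $l$ by values $\beta_l(\xi_S)$ of a symmetric Borel function into $\{0,1\}$, for $l=1,2,\dots$ in turn. Write $\mathbb P_l$ for expectation after $l$ replacements. One layer has at most $2^n$ digits indexed within $[n]$. Whatever functions are used,

$$\mathbb P_lT_n\le2^{l2^n}\,\mathbb PT_n .$$

For fixed $l$ this bound is summable over $n$.

Suppose $\beta_1,\dots,\beta_{l-1}$ have been chosen. Divide $[0,1]$ into $q$ equal intervals. Choose $\beta_l$ at random, by tossing an independent fair coin for each possible set of intervals occupied by its arguments. When $\xi_1,\dots,\xi_n$ fall in different intervals, the substituted digits within $[n]$ are independent and fair. The probability of that event tends to one as $q\to\infty$.

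Dominated convergence, first for each term and then for the sum over $n$, shows that the average of $\mathbb P_l\Psi$ over the coin tosses tends to $\mathbb P_{l-1}\Psi$. We can therefore fix $\beta_l$ so that $\mathbb P_l\Psi\le\mathbb P_{l-1}\Psi+\eta2^{-l}$.

Each term of $\Psi$ involves only finitely many layers, so its $\mathbb P_l$-expectation is eventually constant. Write $\mathbb P_\infty$ for the final value. Let $g^n$ be $\varphi^{j(n)}$ with all its digits replaced. Fatou's lemma gives

$$L\sum_n\mathbb P_\infty T_n-\mathbb P\Lambda(\xi,g^m_0,g^m_1)\le\mathbb P\Psi+\eta .$$

The series is finite. Hence $g^n$ converges, in mean and almost everywhere, to a $k$-colored kernel $g$. Because $\mathbb P_\infty T_n\to0$, the distances to each fixed $K_r$ vanish in the limit; that is, $g$ is shattered. Finally,

$$\mathbb P\Lambda(\xi,g_0,g_1)\ge\mathbb P\Lambda(\xi,g^m_0,g^m_1)-L\sum_n\mathbb P_\infty T_n\ge\mathbb P\Lambda(\xi,\varphi_0,\varphi_1)-(2L+1)\eta .$$

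Rescale $\eta$. □

**3. The uniform strong law.** Lemma 2 expresses a limiting supremum through shadows, and Lemma 7 turns shadows into kernels. In combining them we will fix a value of $\alpha$ in Lemma 5. Almost every value preserves the constraints in Definition 1. Among these, some value gives any specified integrable variable a conditional expectation at least as large as its mean.

THEOREM 8. *For every test $\Lambda$,*

$$\sup_{f\in\mathscr F}\Lambda_n(f)\to\sup_{g\in\overline{\mathscr F}}\mathbb P\Lambda(\xi,g)\quad\textit{almost surely and in mean.}$$

*In particular, $\sup_{\mathscr F}U_nf\to\sup_{\overline{\mathscr F}}P^mg$.*

PROOF. Each $g$ in $\overline{\mathscr F}$ defines a shadow, so the limit in Lemma 2 is at least the right-hand side. Conversely, represent a maximizing shadow as in Lemma 5, and fix $\alpha$. Apply Lemma 7 with $k=1$ and with $\varphi$ ignoring the colors. The resulting $g_1$ belongs to $\overline{\mathscr F}$ and comes within $\eta$ of the maximum. □

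Applied to the classes $\{f-P^mf\}$ and $\{P^mf-f\}$, the theorem identifies both one-sided limiting discrepancies. A much more explicit general formula should not be expected. If $\mathscr F$ consists of the indicators of finite triple systems with no complete system on four points, the limit is the Turán density of the tetrahedron.

THEOREM 9. *Let $\Delta$ be the almost-sure limit of $\sup_{\mathscr F}|U_nf-P^mf|$, and put*

$$\gamma=\sup\{P^m(g_1-g_0):g\text{ is a 1-colored kernel shattered by }\mathscr F\}.$$

*Then $\Delta\le\gamma\le2\Delta$. Thus the uniform strong law holds if and only if $P^mg_0=P^mg_1$ for every shattered 1-colored kernel.*

PROOF. Attach independent fair colors $c_i$ to the observations, and regard $\mathscr F$ as a class on the colored space. Apply Lemma 2 there to the test

$$\Lambda=2^m\bigl(1\{c_1=\dots=c_m=1\}-1\{c_1=\dots=c_m=0\}\bigr)y_{[m]} .$$

Call the limit $z$. A shattered $g$ defines a shadow on the colored space with $\mathbb P\Lambda=P^m(g_1-g_0)$. Hence $\gamma\le z$.

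For the reverse inequality, represent a maximizing shadow and fix $\alpha$. The result has the form $\varphi(\xi_e,\mathbf u_e;c)$, with $\mathbb P(\varphi_1-\varphi_0)\ge z$. The colors are independent of $(\xi,u)$, and every coloring of $[n]$ has positive probability. So the hypothesis of Lemma 7 holds, and that lemma gives $\gamma\ge z$.

It remains to compare $z$ with $\Delta$. Put $\tilde f=f-P^mf$ and $\Delta_j^\pm=\mathbb P\sup_{\mathscr F}(\pm U_j\tilde f)$, with $\Delta_j^\pm=0$ for $j<m$. By Lemma 2 these sequences have limits $\Delta^\pm$, whose maximum is $\Delta$. The weight in $\Lambda$ is bounded and has mean zero, so replacing $f$ by $\tilde f$ does not change $z$.

Let $n_1,n_0$ be the sizes of the two color classes and $U^1,U^0$ their *U*-statistics. Then

$$\Lambda_n(\tilde f)=a_1U^1\tilde f-a_0U^0\tilde f,\qquad a_i=2^m\binom{n_i}m\Big/\binom nm .$$

The $a_i$ are bounded and tend to one. Given the colors, the two statistics are independent and centered. By Jensen's inequality and subadditivity, the conditional expectation of $\sup_{\mathscr F}\Lambda_n(\tilde f)$ lies between the maximum and the sum of $a_1\Delta^+_{n_1}$ and $a_0\Delta^-_{n_0}$. Hence $\Delta\le z\le2\Delta$. For the last assertion, note that interchanging the colors preserves shattering. □

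When $m=1$ and $\gamma>0$, there are levels $a<b$ with $g_0<a<b<g_1$ on a set of positive probability. Almost every sample from that set is shattered between $a$ and $b$, as in Talagrand's theorem. (His theorem needs no measurability assumption.)

**4. Growth of covering numbers.** The order of growth is determined by how well one entry of a shadow can be predicted from entries that overlap it only slightly. Define

$$\varepsilon_k=\sup_{\text{shadows}}d_k(Y),\qquad s_k=\sup\{P^m|g_1-g_0|:g\text{ is a shattered $k$-colored kernel}\}.$$

Clearly $\varepsilon_1\ge\dots\ge\varepsilon_m\ge\varepsilon_{m+1}=0$.

THEOREM 10.

(i) *If $0\le k\le m$ and $\varepsilon>\varepsilon_{k+1}$, then $\log N_n(\varepsilon)=O(n^k)$ almost surely. For $k=0$, one finite set of continuous kernels supplies the centers for all large $n$.*

(ii) *If $1\le k\le m$ and $0<\varepsilon<\varepsilon_k$, then $\liminf n^{-k}\log N_n(\varepsilon)>0$ almost surely.*

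(iii) *For $1\le k\le m$, $\;2^{-\binom mk}s_k\le\varepsilon_k\le s_k$.*

The reasoning is as follows. If prediction is possible, we fix a few reference points and record only the entries with at most $k$ other indices. There are $O(n^k)$ of them, and they determine the rest approximately. If prediction is impossible, some shadow depends substantially on order $n^k$ independent variables, and no single ball can capture much of its distribution. For the second half we need the following form of the tail bound of Gavinsky, Lovett, Saks and Srinivasan (2015).

LEMMA 11. *Let $V_1,\dots,V_p$ be functions of independent variables, with values in $[0,b]$. Suppose that each variable enters at most a fraction $\theta$ of them. Then their average $\bar V$ satisfies*

$$\mathbb P\{\bar V\le\mathbb P\bar V-\eta\}\le\exp(-2\eta^2/\theta b^2).$$

PROOF. Finner's (1992) inequality states that $\mathbb P\prod G_i\le\prod(\mathbb PG_i^d)^{1/d}$ for nonnegative $G_i$, if each independent variable enters at most $d$ of them. Take $d=\theta p$. Hoeffding's bound for a bounded variable then gives $\mathbb P\exp(\lambda(\mathbb P\bar V-\bar V))\le\exp(\lambda^2\theta b^2/8)$. Apply Markov's inequality and optimize over $\lambda$. □

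PROOF OF THEOREM 10. (i) In the definition of $d_{k+1}$ it suffices to use bounded Lipschitz functions of finitely many $\xi_i$ and finitely many truncated $Y_e$. These predictors form a convex set. The quantity $\mathbb P|Y_{[m]}-H|$ is convex in $H$. By Lemma 2 it is continuous and affine on the compact convex set of shadow distributions. The minimax theorem [Fan (1953)] therefore allows the infimum and maximum to be interchanged. It provides one predictor $H$ and an $\varepsilon'<\varepsilon$ with

$$\max_{\text{shadows}}\mathbb P|Y_{[m]}-H|<\varepsilon' .$$

Suppose $H$ involves only indices in $[r]$. Apply Lemma 2 to the test $\Lambda=|y_{[m]}-H|$. Almost surely, for large $n$, every $f$ has $\Lambda_n(f)<\varepsilon'$. For each $f$ we can then fix the last $r-m$ indices, as a list $R$, so that the average over the first $m$ indices is still less than $\varepsilon'$.

For $e$ disjoint from $R$, let $z_e$ be the average of the predictions over the $m!$ orderings of $e$. For other $e$, let $z_e=0$. Uniformly in $f$ and $R$, the sets that meet $R$ contribute at most

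$$(M+\sup|H|)\,mr/n+U_n(F1\{F>M\})$$

to the distance between $z$ and the values of $f$. Since $M$ is arbitrary, that distance is at most $\varepsilon'+o(1)$.

The center $z$ depends on $f$ only through $R$ and the truncated values $f(\xi_e)$ for which $e$ has at most $k$ indices outside $R$. Round these $O(n^k)$ values to a fixed, sufficiently fine grid. It follows that eventually $N_n(\varepsilon)\le n^r\exp(Cn^k)$, which settles the case $k\ge1$.

For $k=0$, the prediction is $g(\xi_e)$, where $g$ is obtained by freezing the other arguments of $H$ and symmetrizing. Use this value also when $e$ meets $R$; the last display still applies. The possible $g$ are uniformly bounded and uniformly Lipschitz on $[0,1]^m$, so finitely many of them approximate all the others uniformly.

(ii) Choose a shadow with $d_k(Y)>\varepsilon$ and represent it as in Lemma 5. Call $\xi$ and the $u_S$ with $|S|<k$ the *low* variables. Denote truncation at $\pm M$ by a bar. We can fix $\alpha$, and then $M$ and $\eta>0$, so that

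$$\omega_e=\min_a\mathbb P\bigl(|\bar Y_e-a|\bigm|\text{low variables}\bigr)\quad\text{satisfies}\quad\mathbb P\omega_e>\varepsilon+2\eta .$$

Each low variable enters at most a fraction $m/n$ of the $\omega_e$ with $e\subseteq[n]$. By Lemma 11 and the Borel–Cantelli lemma, their average eventually exceeds $\varepsilon+\eta$, almost surely.

Condition on low variables for which it does. This fixes $K_n$. For any center $z$, the conditional mean of $|\bar Y-\bar z|_n$ exceeds $\varepsilon+\eta$. Each remaining $u_S$ enters at most a fraction $(m/n)^k$ of the entries. Since $|Y-z|_n\ge|\bar Y-\bar z|_n$, Lemma 11 bounds the conditional probability of $\{|Y-z|_n\le\varepsilon\}$ by

$$\exp\bigl(-\eta^2(n/m)^k/2M^2\bigr).$$

But $Y$ lies in $K_n$ with conditional probability one. So $N_n(\varepsilon)$ is at least the reciprocal of this bound.

(iii) If $g$ is shattered, independent fair colors on the $k$-element sets make $Y_e=g(\xi_e;c)$ a shadow. The colors within $[m]$ are independent of all the variables available to a predictor in $d_k$. Each constant coloring of $[m]$ has probability $2^{-\binom mk}$, and $|g_0-H|+|g_1-H|\ge|g_1-g_0|$. The first inequality follows.

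For the second, represent any shadow as in Lemma 5, and let $u'$ be an independent copy of $u$. Given a coloring $c$, put $u^c_S=u'_S$ if $|S|\ge k$ and every $k$-element subset of $S$ has color 1. Otherwise put $u^c_S=u_S$. For each $c$, the family $u^c$ has the same distribution as $u$, so $(\varphi(\alpha,\xi_e,\mathbf u^c_e))_{e\subseteq[n]}\in K_n$ almost surely.

The two constant colorings give conditionally independent copies of $Y_e$, given $\alpha$ and the low variables. By Lemma 5 their expected distance is at least $d_k(Y)$. Fix $\alpha$, encode each pair $(u_S,u'_S)$ as one uniform variable, and apply Lemma 7 with the test $|y_1-y_0|_m$. This gives $s_k\ge d_k(Y)$. □

For $m=1$, the uniform strong law survives restriction to subsets and Lipschitz transformations of the class [see van der Vaart and Wellner (2000)]. For general $m$, the entropy condition of Nolan and Pollard is necessary and sufficient for this stronger form of the law.

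THEOREM 12. *The following are equivalent:*

(i) *$\log N_n(\varepsilon)=o_p(n)$ for every $\varepsilon>0$;*

(ii) *$N_n(\varepsilon)$ is almost surely bounded for every $\varepsilon>0$;*

(iii) *$g_0=g_1$ almost everywhere for every shattered 1-colored kernel;*

(iv) *the uniform strong law holds for $\{f1_{A^m}:f\in\mathscr F\}$, for every Borel set $A$;*

(v) *the uniform strong law holds for $\{|f-f'|:f,f'\in\mathscr F\}$.*

PROOF. By Theorem 10, each of (i), (ii) and (iii) says that $\varepsilon_1=0$. By Theorem 9, (iii) implies the uniform strong law. The classes in (iv) and (v) inherit property (i), so they too obey the law.

Now let $g$ be shattered by $\mathscr F$. The class in (v) shatters $|g-g_0|$. So (v) and Theorem 9 give $P^m|g_1-g_0|=0$.

The class in (iv) shatters $g1_{A^m}$. So under (iv) the symmetric function $g_1-g_0$ integrates to zero over every $A^m$. By inclusion and exclusion it integrates to zero over every product of $m$ disjoint intervals. It therefore vanishes almost everywhere. □

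EXAMPLE 13. Bounded covering numbers at all radii imply the uniform strong law. Entropy of order $n^m$ at some radius rules it out. Indeed, if an $m$-colored $g$ is shattered, then so is the 1-colored kernel that equals $\max(g_0,g_1)$ when all its points have color 1 and $\min(g_0,g_1)$ otherwise. Hence $\gamma\ge s_m\ge\varepsilon_m$.

At the intermediate exponents $1\le k<m$ the covering numbers cannot decide the question. Divide $[0,1]$ into equal intervals $I_1,\dots,I_m$, and let $h$ be a Borel function on $I_m$ with values $\pm1$. For each finite $A\subseteq I_1\times\dots\times I_k$, put

$$f_A(x)=1_A(x_1,\dots,x_k)h(x_m)\quad\text{on }I_1\times\dots\times I_m .$$

Extend by symmetry, and by zero elsewhere. Every $f_A$ has mean zero. The trace has at most $2^{n^k}$ points, and plainly $s_k>0$. So the entropy has order $n^k$ at small radii.

The covering numbers do not depend on $h$. If $h$ has integral zero, then $\sup_A|U_nf_A|$ is at most a constant times $n^{-1}|\sum_{i\le n}(h1_{I_m})(\xi_i)|$, which tends to zero. If $h=1$, the supremum tends to $m!/m^m$.

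**5. Convergence of the entropy.** It remains to show that the normalized entropy cannot oscillate.

THEOREM 14. *For $1\le k\le m$ there is a nonincreasing function $h_k:(0,\infty)\to[0,\infty]$ such that*

$$n^{-k}\log N_n(\varepsilon)\to h_k(\varepsilon)\quad\textit{almost surely}$$

*at each continuity point of $h_k$. In particular, the limit exists, and is finite and positive, for all but countably many $\varepsilon$ in $(\varepsilon_{k+1},\varepsilon_k)$.*

The proof is a coding argument in the manner of Shannon's rate-distortion theory. Economical covers along one subsequence will be converted into a code that sends one letter for each $k$-element set, and inspects only finitely many indices at a time. Such a code can be run at every sample size.

Write $I$ for mutual information and $D$ for Kullback–Leibler divergence. We use the chain rule and the data-processing inequality. We also use lower semicontinuity of $I$ under weak convergence, its continuity along increasing $\sigma$-fields, and the inequality $\sum_iI(G_i;Z)\le I((G_i);Z)$ for independent $G_i$.

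PROOF. *Reduction.* The lower and upper limits of $n^{-k}\log N_n(\varepsilon)$ are constants $\underline h(\varepsilon)$ and $\bar h(\varepsilon)$, by the Hewitt–Savage law. It suffices to prove $\bar h(\varepsilon')\le\underline h(\varepsilon)$ whenever $\varepsilon'>\varepsilon$. We can then take $h_k=\bar h$, and the last assertion follows from Theorem 10.

Truncating and rounding the kernels changes each by at most $\eta+F1\{F>M\}$. For large $n$ this alters the radii by an arbitrarily small amount. After rescaling we may therefore assume that all kernels take values in one finite subset of $[0,1]$, and that all centers have entries in $[0,1]$.

If two samples differ in at most $\delta n/m$ places, a cover of one trace at radius $\varepsilon$ covers the other at radius $\varepsilon+\delta$. Except with exponentially small probability, a sample is that close to any given set of probability at least $\frac12$ [McDiarmid (1989)]. Hence, almost surely for large $n$,

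$$N_n(\varepsilon+\delta)\le\operatorname{median}N_n(\varepsilon)\le N_n(\varepsilon-\delta).$$

If the desired inequality failed, there would consequently be positive numbers $\varepsilon,\delta,\rho$ and two nonrandom subsequences with

$$\mathbb P\{\log N_n(\varepsilon)\le\rho n^k\}\to1\quad\text{along the first,}$$

$$\mathbb P\{\log N_n(\varepsilon+\delta)\ge(\rho+\delta)n^k\}\to1\quad\text{along the second.}$$

We derive a contradiction.

*A source that is hard to encode.* The covering number of a finite set $K$ is at most $1+\log|K|$ times its fractional covering number [Lovász (1975)]. By linear programming duality, there is a distribution on $K_n$ under which

$$\text{every ball of radius $\varepsilon+\delta$ has mass at most }Cn^m/N_n(\varepsilon+\delta).\tag{15}$$

Draw $Y^n$ from it, and relabel $(\xi,Y^n)$ at random. The conditional distribution of $Y^n$ given $\xi$ still satisfies (15). Thin the second subsequence so that $(\xi,Y^n)$ converges to a shadow $(\xi,Y)$. Realize this shadow and its blocks $W_S$ from variables $\alpha,\xi,u$, as in the proof of Lemma 5.

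*A limiting code.* For $n$ in the first subsequence, choose a smallest cover of $K_n$ at radius $\varepsilon$. If it has at most $\exp(\rho n^k)$ balls, let $Z^n$ be the center of one that contains $(Y_e)_{e\subseteq[n]}$. Otherwise let $Z^n=0$. Relabel at random, and pass to an exchangeable weak limit $(\alpha,\xi,u,Z)$. Index it by the integers and call its blocks $X_S$. Continue to regard $Y$ and $W$ as functions of $(\alpha,\xi,u)$.

The average of a bounded array over a random $l$-element set of indices has variance $O(1/l)$, uniformly in $n$. The distribution of $(\alpha,\xi,u)$ is fixed, so we may pass to the limit as in Lemma 2 to get

$$\mathbb P(|Y-Z|_l-\varepsilon)^+=O(l^{-1/2}).\tag{16}$$

We claim that in the limiting array

$$I(u_S;\text{all other variables})\le k!\rho\ \text{ if }|S|=k,\qquad\text{and}\ =0\ \text{ if }|S|>k.\tag{17}$$

To see this, fix a finite set $R$ of indices and a size $j\ge k$, and return to finite $n$. Consider the $u_S$ with $S\subseteq[n]\setminus R$ and $|S|=j$. They are independent of one another and of the collection $O$ formed by $\alpha$, $\xi$, the other $u_T$ and the relabeling permutation. Given $O$, the center $Z^n$ takes at most $\exp(\rho n^k)$ values. Thus

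$$\sum_SI(u_S;Z^n,O)\le\rho n^k .$$

The pair $(Z^n,O)$ determines every variable indexed within $R\cup S$ other than $u_S$. By exchangeability, those variables carry information at most $\rho n^k/\binom{n-|R|}j$ about $u_S$. Let $n$ tend to infinity, and then let $R$ increase, to obtain (17).

The same counting shows that

$$u_S\text{ is independent of }X_{<S},\qquad(\xi_i,u_{\{i\}})\text{ is independent of }X_\varnothing.\tag{18}$$

Indeed, keep finitely many base indices and quantize each variable to finitely many values. As $S$ runs through the $j$-element subsets of $[n]$, the $X_{<S}$ together take $\exp(O(n^{j-1}))$ values. There are $\binom nj$ independent variables $u_S$, or pairs $(\xi_i,u_{\{i\}})$ when $j=1$. The information about each is $O(1/n)$ for every $n$, hence zero.

For $S\subseteq\mathbb N$ with $|S|=k$, let $V_S$ consist of all variables indexed within $B\cup S$ except $u_S$. By Lemma 3, the conditional distribution of $u_S$ given all other variables is a function of $V_S$. For $|S|>k$ it is uniform, by (17).

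Let $\mathscr O$ be generated by everything except the $u_S$ with $S\subseteq\mathbb N$ and $|S|\ge k$. The conditional distributions just described are $\mathscr O$-measurable, so these $u_S$ are independent given $\mathscr O$. A conditional median $Z^*_e$ of $Y_e$ given $\mathscr O$ is therefore a fixed function of the $V_S$ with $S\subseteq e$. (From now on, indices are listed in their natural order.)

Since $Z$ is $\mathscr O$-measurable, the conditional mean of $|Y-Z^*|_l$ is at most that of $|Y-Z|_l$. Its conditional variance is $O(1/l)$, because disjoint sets $e$ give conditionally independent terms. So (16) holds for $Z^*$ as well.

Fix $0<\eta<\frac12$. Choose $l$ large, and then a sufficiently fine finite partition of the range of $V_S$. Let the *letter* $a_S$ name the cell containing $V_S$. By martingale convergence there is a decoding rule $\hat Y_e=\chi(a_S:S\subseteq e,\ |S|=k)$, with values in $[0,1]$, for which $\mathbb P(|Y-\hat Y|_l-\varepsilon)^+<2\eta$.

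*Generating the letters from the source.* By (18) and the construction of $W$, the conditional distribution of $W_S$ given $X_{<S}$ is the same as that given $W_{<S}$. Apply (4) to $X$. It follows that we may generate all of $W$ first, and then generate each $X_S$ from $X_{<S}$, $W_S$ and a new independent uniform variable $t_S$. This includes $S=\varnothing$.

Given $W$ and $t=(t_T:|T|<k)$, the letters are now independent. The distribution $p_S$ of $a_S$ is a fixed function of $W_S$, $W_{<S}$ and $t_{<S}$. Let $q_S$ be the conditional distribution of $a_S$ given only $\xi_S$, $W_{<S}$ and $t_{<S}$. Both depend on $W_{<S}$ and $t_{<S}$ only through $X_{<S}$.

Given $(\xi_S,X_{<S})$, which is part of $V_S$, the block $W_S$ is a function of $u_S$. Hence (17) gives

$$\mathbb PD(p_S\|q_S)=I(a_S;W_S\mid\xi_S,X_{<S})\le I(V_S;u_S)\le k!\rho .$$

Mix $q_S$ with the uniform distribution on the letters, giving the latter weight $\eta$. This adds at most $2\eta$ to the divergence, and makes it a bounded continuous function of its arguments.

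Now regard $W$ once more as the family of blocks of a copy of $(\xi,Y)$ indexed by the integers. By martingale convergence we can approximate $p_S$ and $q_S$ by functions that use only a finite set $R$ of its base indices. Keep the positive lower bound on $q_S$, and do not enlarge the list of variables available to it. With $R$ large enough,

$$\mathbb PD(p_S\|q_S)\le k!\rho+3\eta,\qquad\mathbb P(|Y-\hat Y|_l-\varepsilon)^+\le3\eta.\tag{19}$$

*Return to the second subsequence.* Run this code on $(\xi,Y^n)$, with independent $t$, letting $|R|$ of the $n$ indices play the part of $R$. Call the decoded array $\hat Y^n$, and set it to zero on sets that meet $R$.

After $t$ and the letters are integrated out, both quantities in (19) are expectations of bounded measurable functions of finitely many $\xi_i$ and $Y_e$. The $Y_e$ take finitely many values, so these functions extend to tests. Thus (19) holds for $Y^n$, up to terms $o(1)$. Averaging over $l$-element sets of indices and applying Jensen's inequality, we get $\mathbb P(|Y^n-\hat Y^n|_n-\varepsilon)^+\le3\eta+o(1)$. The event

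$$E=\{|Y^n-\hat Y^n|_n\le\varepsilon+\delta,\ \log N_n(\varepsilon+\delta)\ge(\rho+\delta)n^k\}$$

therefore has probability at least $1-3\eta/\delta-o(1)$. If $Y^n$ and $\hat Y^n$ were independent given $\xi$, its probability would be at most $Cn^m\exp(-(\rho+\delta)n^k)$, by (15). Data processing, applied to the indicator of $E$, gives

$$I(Y^n;\hat Y^n\mid\xi)\ge\bigl(1-3\eta/\delta-o(1)\bigr)(\rho+\delta)n^k .$$

On the other hand, let $J$ consist of the $O(n^{k-1})$ entries of $Y^n$ with fewer than $k$ indices outside $R$. The product of the $q_S$ is determined by $(\xi,t,J)$, and $t$ is independent of $(\xi,Y^n)$. Consequently

$$
\begin{aligned}
I(Y^n;\hat Y^n\mid\xi)&\le O(n^{k-1})+I\bigl(Y^n;(a_S)\mid\xi,t,J\bigr)\\
&\le O(n^{k-1})+\sum_S\mathbb PD(p_S\|q_S)\le(\rho+3\eta+o(1))n^k .
\end{aligned}
$$

For small $\eta$ the two bounds are incompatible. □
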